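# A short proof of the supermodular dichotomy for Max CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Cooper, Jeavons and Krokhin proved the following dichotomy for every finite set of predicates that contains all unary and binary supermodular predicates on a finite chain. If every predicate in the set is supermodular, then the corresponding weighted maximum constraint satisfaction problem is solvable in polynomial time, and otherwise it is NP-hard. We give a short proof that assumes only the polynomial-time solvability of linear programming and the NP-hardness of Max Cut. The algorithm solves one linear program and gives each variable the join of the values that receive positive probability. It is correct because optimal fractional solutions are closed under joins. Hardness follows from one gadget and one identity. Both arguments apply with any finite lattice in place of the chain.

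## 1 Introduction

In the maximum constraint satisfaction problem (Max CSP), values from a finite domain must be assigned to variables so that the satisfied constraints have the largest possible total weight. Its complexity depends on the finite set $\mathcal F$ of predicates from which constraints may be formed. The Boolean case was classified by Creignou [7].

Our subject is the dichotomy for larger domains due to Cohen, Cooper, Jeavons and Krokhin [4, Theorem 5.3]. Suppose that the domain is a chain and that $\mathcal F$ contains all unary and binary supermodular predicates on it. Then the problem is tractable if all of $\mathcal F$ is supermodular, and NP-hard otherwise.

Each half of the original proof rests on a substantial theorem. Tractability comes from polynomial-time submodular function minimization [11, 15]. Hardness comes from the Boolean classification, together with a description of the Boolean supermodular predicates. The proof given here uses none of these.

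Later work obtained tractability from linear programming. For chains, Cooper [6] and Werner [20] argue through the dual program and arc consistency. One can also use an inequality for coordinatewise sorted lists of tuples (see, e.g., [2]). Thapper and Živný [17] (see also [13]) treated all finite lattices by constructing symmetric fractional polymorphisms of every arity, and recovered an assignment by self-reduction.

The closest argument to ours is another one of Thapper and Živný [18, Lemma 5 and Theorem 3], given in a much more general setting. They apply operations to independent samples from an optimal fractional solution. They then enlarge its supports until these are closed under the operations, solve a decision CSP on the supports, and prove optimality by complementary slackness.

We borrow the sampling and replace the three remaining steps by one observation: *the repeated join of an optimal fractional solution with itself stays optimal and converges to an integral solution.* That it stays optimal is the classical argument that maximizers of a supermodular function form a sublattice [19], applied to fractional solutions. (Meets and joins of a fractional solution with an integral one appear in [16].) No duality, sorting or self-reduction is needed, and every optimal solution of the program can be rounded directly.

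For hardness, we reduce from Max Cut in a single step. This half is a streamlined combination of known ideas. Controlling the arguments of a predicate by generalized 2-monotone constraints comes from [4], and Krokhin and Larose [14] continued that study beyond chains. Symmetrizing a binary function and correcting it by unary terms is a standard device for soft constraints, where a richer supply of cost functions is available (see [3, 5] for the corresponding maximality theorems). In the form used here, the reduction needs no large weights, no preliminary reduction of arity, and no case distinction on the values of the non-supermodular predicate. Deineko, Jonsson, Klasson and Krokhin [8] proved a stronger classification, which assumes only fixed-value constraints, by a much longer argument. We do not reprove it. Our contribution is the short proof, and we claim no priority for the dichotomy on chains or on other lattices.

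Section 2 gives the definitions and the two facts we assume. Section 3 proves tractability, and Section 4 proves hardness and concludes the dichotomy. Section 5, which is not needed for the dichotomy, shortens the proof of the cubic time bound of [4] for generalized 2-monotone constraints. Section 6 contains closing remarks.

## 2 Preliminaries

Let $D$ be a finite set with $|D|>1$. A *predicate* is a function $D^m\to\{0,1\}$, whose values we treat as integers. The letter $\mathcal F$ always denotes a fixed finite set of predicates.

**Definition 2.1** An instance of weighted Max CSP$(\mathcal F)$ consists of a set $V$ of $n$ variables and a list of constraints $f_1(\mathbf x_1),\dots,f_q(\mathbf x_q)$ with non-negative integer weights $\rho_1,\dots,\rho_q$, written in binary. Here $f_j\in\mathcal F$ has some arity $m_j$, and $\mathbf x_j\in V^{m_j}$. The task is to find an assignment $\phi:V\to D$ maximizing
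$$f(\phi)=\sum_{j=1}^q\rho_j\,f_j(\phi(\mathbf x_j)).$$
In the unweighted problem all weights are $1$. As usual, constraints may be repeated.

Let $\mathcal L$ be a lattice on $D$, with order $\sqsubseteq$, meet $\sqcap$, join $\sqcup$, least element $\bot$ and greatest element $\top$. The order and the operations extend to tuples coordinatewise. A *chain* is a totally ordered lattice.

**Definition 2.2** An $m$-ary predicate $g$ is *supermodular* on $\mathcal L$ if
$$g(\mathbf a\sqcap\mathbf b)+g(\mathbf a\sqcup\mathbf b)\ \ge\ g(\mathbf a)+g(\mathbf b)\qquad\text{for all }\mathbf a,\mathbf b\in D^m.$$

**Definition 2.3 ([4])** A predicate is *generalized 2-monotone* on $\mathcal L$ if it is the indicator of a condition "$\mathbf x\sqsubseteq\mathbf c$ or $\mathbf x\sqsupseteq\mathbf d$", for fixed tuples $\mathbf c,\mathbf d$. The two disjuncts are its *ideal part* and its *filter part*. Either or both may be absent, and an absent part counts as false.

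**Observation 2.4 ([4])** *Every generalized 2-monotone predicate $g$ is supermodular.*

**Proof.** If one of $\mathbf a,\mathbf b$ satisfies the ideal part, so does $\mathbf a\sqcap\mathbf b$. If one of them satisfies the filter part, so does $\mathbf a\sqcup\mathbf b$. This gives the inequality unless $\mathbf a$ and $\mathbf b$ satisfy the same part, and then their meet and join both satisfy that part. ∎

The proof of the dichotomy uses two external facts.

- An optimal solution of a feasible, bounded linear program with rational data can be found in time polynomial in its bit length [12].
- Max Cut is NP-hard [9]. This is the problem of 2-colouring the vertices of an unweighted graph so as to maximize the number of edges whose ends have different colours.

## 3 Supermodular constraints on finite lattices

We use the standard linear programming relaxation of an instance.

**Definition 3.1** A *fractional assignment* $\mu$ consists of a probability distribution $\mu_x$ on $D$ for each variable $x$, and a probability distribution $\mu_j$ on $D^{m_j}$ for each constraint. Whenever $x$ is the $i$th entry of $\mathbf x_j$, the $i$th marginal of $\mu_j$ must equal $\mu_x$. The *value* of $\mu$ is
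$$\operatorname{val}(\mu)=\sum_{j=1}^q\rho_j\sum_{\mathbf a\in D^{m_j}}\mu_j(\mathbf a)f_j(\mathbf a).$$

Since $\mathcal F$ is fixed, maximizing $\operatorname{val}$ is a linear program of polynomial size. Each assignment $\phi$ gives a fractional assignment $\hat\phi$ of value $f(\phi)$, made up of the point masses at $\phi(x)$ and at $\phi(\mathbf x_j)$.

**Theorem 3.2** *Let every predicate in $\mathcal F$ be supermodular on the finite lattice $\mathcal L$. If $\mu$ is any optimal fractional assignment for an instance of weighted* Max CSP$(\mathcal F)$*, then*
$$\phi(x)=\bigsqcup\{d\in D\mid\mu_x(d)>0\}$$
*is an optimal assignment. In particular, the problem is solvable in polynomial time.*

**Proof.** For two distributions on $D^m$, define their join to be the distribution of $\mathbf a\sqcup\mathbf b$, where $\mathbf a$ is drawn from the first and $\mathbf b$ independently from the second. Define their meet in the same way.

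For fractional assignments $\lambda$ and $\nu$, form $\lambda\sqcup\nu$ and $\lambda\sqcap\nu$ by doing this in every component. These are again fractional assignments. Indeed, if $x$ is the $i$th entry of $\mathbf x_j$, then the $i$th marginal of $\lambda_j\sqcup\nu_j$ is $\lambda_x\sqcup\nu_x$, because joins are taken coordinatewise. The same holds for meets.

Taking expectations in the supermodular inequality for each $f_j$, and summing with weights $\rho_j$, gives
$$\operatorname{val}(\lambda\sqcap\nu)+\operatorname{val}(\lambda\sqcup\nu)\ \ge\ \operatorname{val}(\lambda)+\operatorname{val}(\nu).$$
Neither term on the left exceeds the optimum. Hence, if $\lambda$ and $\nu$ are optimal, so is $\lambda\sqcup\nu$. By induction, the $N$-fold join $\mu^{(N)}=\mu\sqcup\dots\sqcup\mu$ is optimal for every $N$.

Each component of $\mu^{(N)}$ is the distribution of the join of $N$ independent samples from the corresponding component of $\mu$. With probability tending to $1$, these samples include every element of the finite support. The join of the support is $\phi(x)$ for $\mu_x$, and by the marginal conditions it is $\phi(\mathbf x_j)$ for $\mu_j$. Thus $\mu^{(N)}\to\hat\phi$. Since $\operatorname{val}$ is continuous, $\hat\phi$ is optimal, and so $f(\phi)\ge\operatorname{val}(\hat\psi)=f(\psi)$ for every assignment $\psi$. ∎

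The limit occurs only in the analysis. The algorithm solves one linear program and reads off $\phi$.

## 4 Adding a non-supermodular constraint

**Theorem 4.1** *Let $\mathcal F$ contain all unary and binary generalized 2-monotone predicates on the finite lattice $\mathcal L$, and also a predicate $g$ that is not supermodular on $\mathcal L$. Then* Max CSP$(\mathcal F)$ *is NP-hard, even without weights.*

**Proof.** Let $k$ be the arity of $g$, and choose $\mathbf a,\mathbf b\in D^k$ with
$$\delta=g(\mathbf a)+g(\mathbf b)-g(\mathbf a\sqcap\mathbf b)-g(\mathbf a\sqcup\mathbf b)>0.$$
Name the four tuples involved
$$\mathbf z_{\top\bot}=\mathbf a,\qquad \mathbf z_{\bot\top}=\mathbf b,\qquad \mathbf z_{\bot\bot}=\mathbf a\sqcap\mathbf b,\qquad \mathbf z_{\top\top}=\mathbf a\sqcup\mathbf b.$$
Define a unary predicate $h$ by $h(s)=1-g(\mathbf z_{ss})$ for $s\in\{\bot,\top\}$, and $h(s)=0$ elsewhere. It is the indicator of a subset of $\{\bot,\top\}$, so it is generalized 2-monotone. For $s,t\in\{\bot,\top\}$ we have
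$$g(\mathbf z_{st})+h(s)+g(\mathbf z_{ts})+h(t)=\begin{cases}2&\text{if }s=t,\\ 2+\delta&\text{if }s\ne t.\end{cases}\tag{1}$$

Let $(U,E)$ be an instance of Max Cut, and regard its vertices as variables. For each of the two orientations $(u,v)$ of each edge, create a *block* with $k$ new variables $\mathbf y=(y_1,\dots,y_k)$. The block contains the constraints $g(\mathbf y)$ and $h(u)$, and the following four *guards* for each $1\le i\le k$:
$$\begin{aligned}
&(u=\bot\ \wedge\ y_i\sqsubseteq b_i)\ \vee\ (u=\top\ \wedge\ y_i\sqsupseteq a_i), &\qquad& y_i\sqsupseteq a_i\sqcap b_i,\\
&(v=\bot\ \wedge\ y_i\sqsubseteq a_i)\ \vee\ (v=\top\ \wedge\ y_i\sqsupseteq b_i), && y_i\sqsubseteq a_i\sqcup b_i.
\end{aligned}$$
Since $u=\bot$ means $u\sqsubseteq\bot$ and $u=\top$ means $u\sqsupseteq\top$, each guard is a unary or binary generalized 2-monotone constraint.

The $4k$ guards all hold exactly when $u,v\in\{\bot,\top\}$ and $\mathbf y=\mathbf z_{uv}$. Indeed, the left-hand guards force $u,v\in\{\bot,\top\}$. For $(u,v)=(\top,\bot)$ they say $\mathbf y=\mathbf a$, and for $(\bot,\top)$ they say $\mathbf y=\mathbf b$. For $(\bot,\bot)$ and $(\top,\top)$ they say $\mathbf y\sqsubseteq\mathbf a\sqcap\mathbf b$ and $\mathbf y\sqsupseteq\mathbf a\sqcup\mathbf b$, respectively, and the right-hand guards supply the reverse inequalities.

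Consequently, each colouring $\sigma:U\to\{\bot,\top\}$ extends to an assignment that satisfies exactly
$$4k+g(\mathbf z_{\sigma(u)\sigma(v)})+h(\sigma(u))\tag{2}$$
constraints in the block of $(u,v)$. By (1), the total over all blocks is $(8k+2)|E|+\delta\cdot\operatorname{cut}(\sigma)$, where $\operatorname{cut}(\sigma)$ counts the edges with differently coloured ends.

Conversely, given any assignment $\phi$, let $\sigma(u)=\top$ if $\phi(u)=\top$, and $\sigma(u)=\bot$ otherwise. Then $h(\phi(u))\le h(\sigma(u))$. In a block whose guards all hold, the number of constraints satisfied by $\phi$ is exactly (2). In any other block, the guards and $g$ together contribute at most $4k$, so the number is at most (2).

The optimum of the instance is therefore
$$(8k+2)|E|+\delta\cdot\max_\sigma\operatorname{cut}(\sigma).$$
The instance can be built in polynomial time and $\delta>0$, so this is a reduction from Max Cut. ∎

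We can now state the dichotomy. When $\mathcal L$ is a chain, it is Theorem 5.3 of [4].

**Theorem 4.2** *Let $\mathcal L$ be a lattice on a finite set $D$ with $|D|>1$, and let $\mathcal F$ be a finite set of predicates containing all unary and binary supermodular predicates on $\mathcal L$. If every member of $\mathcal F$ is supermodular on $\mathcal L$, then weighted* Max CSP$(\mathcal F)$ *is solvable in polynomial time. Otherwise it is NP-hard, even without weights.*

**Proof.** The first case is Theorem 3.2. The second follows from Observation 2.4 and Theorem 4.1. ∎

**Remark 4.3** The reduction in Theorem 4.1 also preserves approximation. If $M$ is the size of a maximum cut, then $M\ge|E|/2$, so the optimum $\mathrm{OPT}$ of the instance is at most $(16k+4+\delta)M$. The colouring obtained from $\phi$ satisfies $M-\operatorname{cut}(\sigma)\le(\mathrm{OPT}-f(\phi))/\delta$. These are the two conditions for an L-reduction. Since Max Cut is APX-complete, the hard cases are APX-hard (see [1] for these notions).

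## 5 Generalized 2-monotone constraints

For generalized 2-monotone constraints, Theorem 4.4 of [4] gives an $O(q^3+n^3|D|^3)$ algorithm. It computes a minimum cut in a digraph that has vertices for the constraints and for all variable–value pairs. We keep the constraint arcs of that construction and connect conflicting constraints directly. This removes the variable–value vertices and most of the analysis. Arithmetic operations on weights are counted as single steps.

**Theorem 5.1** *Let $\mathcal F$ be a fixed finite set of generalized 2-monotone predicates on a finite lattice. Then weighted* Max CSP$(\mathcal F)$ *is solvable in time $O(q^3+n)$, by one minimum cut computation on $2q+2$ vertices.*

**Proof.** Regard assignments as elements of the lattice $D^V$. The ideal part of constraint $j$, if present, says $\phi\sqsubseteq\mathbf c^j$, where $\mathbf c^j(x)$ is the meet of the upper bounds that it places on $x$. (An empty meet is the greatest element.) Dually, its filter part, if present, says $\phi\sqsupseteq\mathbf d^j$.

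Take a source $S$, a sink $T$, and for each $j$ two vertices joined by a *constraint arc* $p_j\to r_j$ of weight $\rho_j$. Add the following arcs of infinite weight:

- $S\to p_j$, if constraint $j$ has no filter part;
- $r_j\to T$, if constraint $j$ has no ideal part;
- $r_i\to p_j$, if $i$ has an ideal part, $j$ has a filter part, and $\mathbf d^j\not\sqsubseteq\mathbf c^i$ (allowing $i=j$).

We claim that a set $K$ of constraints is simultaneously satisfiable if and only if no path from $S$ to $T$ remains after the constraint arcs outside $K$ are deleted.

Suppose that $\phi$ satisfies $K$ and that such a path remains. The first constraint on the path has no filter part, so $\phi$ satisfies its ideal part. Then $\phi$ violates the filter part of the next constraint, and so satisfies its ideal part. Continuing, $\phi$ satisfies the ideal part of the last constraint, which is absent. This is a contradiction.

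Conversely, suppose that the set $R$ of vertices still reachable from $S$ omits $T$. Every $i$ with $r_i\in R$ then has an ideal part. Let $\phi$ be the meet of the corresponding $\mathbf c^i$, and let $j\in K$. If $p_j\in R$, then $r_j\in R$, so $\phi\sqsubseteq\mathbf c^j$. If $p_j\notin R$, then $j$ has a filter part and $\mathbf d^j\sqsubseteq\mathbf c^i$ whenever $r_i\in R$, so $\phi\sqsupseteq\mathbf d^j$. This proves the claim.

The constraint arcs together form a finite cut, so a minimum cut uses only constraint arcs. By the claim, the constraints outside it form a satisfiable set of maximum weight, and the assignment $\phi$ just constructed is optimal. Each test $\mathbf d^j\sqsubseteq\mathbf c^i$ involves only the variables of two constraints, so the digraph is built in $O(q^2)$ time. A minimum cut in a digraph on $N$ vertices can be found in $O(N^3)$ time [10]. Computing $R$ and $\phi$ takes a further $O(q^2+n)$ steps. ∎

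## 6 Conclusion

Both halves of the dichotomy come directly from the supermodular inequality. When it holds, it passes to fractional assignments, and repeated joins carry a fractional optimum to an integral one. When it fails by an amount $\delta$, identity (1) turns that amount into the reward for cutting an edge.

Neither argument uses a total order or distributivity. In particular, Theorem 3.2 also covers the tractability theorem for distributive lattices [4, Theorem 3.1]. It does rely on the objective being an explicit sum of terms of bounded arity, and it gives no algorithm for functions presented by a value oracle.
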